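\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{cond}{Condition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\Q{{\mathbf Q}}
\def\1{{\mathbf 1}}
\def\eps{\varepsilon}
\def\cZ{{\mathcal Z}}
\def\cD{{\mathcal D}}

\title{Shape recurrence for a storage model\\ with blind dispatchers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Items arrive in independent Poisson streams at $K$ neighborhoods in a set of $n$ initially empty nodes, and each item must be stored within its neighborhood. We ask how often the loads can all be equal when nobody looks at them: each neighborhood has a dispatcher who sees only the serial numbers of its own items. Let $\tau^*$ be the fractional transversal number of the family of neighborhoods. Suppose that the arrival rates can be balanced with positive flow from every neighborhood to each of its nodes. We show that the best probability of equal loads after $m$ arrivals, for $m$ a multiple of $n$, is $m^{-(\tau^*-1)/2+o(1)}$. The shape can be made recurrent if $\tau^*<3$, however large $n$ is, and it is always transient if $\tau^*>3$. For $\tau^*=3$ we obtain recurrence when some set of three nodes meets every neighborhood; the rest of this boundary case is left open.
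\end{abstract}

\section{Description of the model}

Menshikov, Sisko and Vachkovskaia~\cite{MSV} introduced stability in shape for the following storage model. The nodes $1,\dots,n$ are covered by non-empty neighborhoods $S_1,\dots,S_K$. Each $S_i$ is fed by a Poisson stream of items of rate $\lambda_i>0$. The streams are independent and $\sum_i\lambda_i=1$. An item that comes to $S_i$ is put at a node of $S_i$ and stays there forever. We assume $K\ge2$, since a single neighborhood can simply serve its nodes in cyclic order.

Number the items $1,2,\dots$ in the order in which they enter the system, and start with all nodes empty. Let $X(m)\in\Z^n$ be the vector of loads after $m$ items. It splits into the center of mass $m/n$ and the \emph{shape}
\[
\tilde X(m)=X(m)-\frac mn\,\1,\qquad \1=(1,\dots,1).
\]
It is proved in~\cite{MSV} that Join the Shortest Queue makes the shape positive recurrent, provided the system is connected and Condition~\ref{cond} below holds. To explain why a policy should look at the loads, that paper observes that a time homogeneous rule which ignores the configuration produces a random walk in dimension $n-1$. Such a walk is transient for $n\ge4$.

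We ask what happens if the loads are still hidden but time homogeneity is dropped. Give each neighborhood its own dispatcher. When an item comes to $S_i$, the dispatcher reads its serial number, which amounts to reading the center of mass. It remembers its own past, but it is never shown a load and it cannot talk to the other dispatchers. We call such dispatchers \emph{blind}. What replaces the dimension $n-1$ for them?

The answer is $\tau^*-1$, where $\tau^*$ is the fractional transversal number of $S_1,\dots,S_K$. Under Condition~\ref{cond}, the best probability of the flat shape decays with the exponent of a random walk in this dimension, which need not be an integer. Recurrence is possible when the dimension is less than $2$ and impossible when it is greater than $2$.

Here is an informal reason for the fractions. After $m$ arrivals each dispatcher has a surplus, positive or negative, of order $\sigma=\sqrt m$ relative to its mean. Suppose that all neighborhoods are pairs, and give the nodes pairwise coprime numbers $p_v$ of order $\sqrt\sigma$. The dispatcher of $\{v,w\}$ can write its surplus as $ap_v+bp_w$ with $a,b$ of order $\sqrt\sigma$, and assign the two terms to $v$ and $w$. Each load then has about $\sqrt\sigma$ likely values instead of $\sigma$, so each node costs half a dimension. There are two difficulties in turning this into a theorem. In the construction, the surplus keeps changing while stored items cannot be moved. In the converse, the dispatchers are not independent, because the gaps between the serial numbers tell each of them something about the others.

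Related work on balanced allocation lets the policy see something of the loads. For allocation on graphs see~\cite{PTW,BF,Ok}, for restricted load queries~\cite{LS}, and for several dispatchers~\cite{BBL}. Routing a single stream without feedback is classical~\cite{Ha,AGH}; the criterion there is a queueing cost. We know of no earlier result on exact balance without feedback in the present model, apart from the observation in~\cite{MSV} recalled above.

Several of our tools come from elsewhere. Using digit expansions and self-similar sets to obtain fractional dimensions is an idea from interference alignment~\cite{MGMK,WSV}. Lemma~\ref{lm:entropy} is an entropy inequality of Shearer and discrete Brascamp--Lieb type (compare~\cite{FK,CDKSY}), and $\tau^*$ appears for similar reasons in parallel query processing~\cite{BKS}. Lemma~\ref{lm:channel} is a version of the comparison between noise and erasures due to Samorodnitsky~\cite{Sa} and to Polyanskiy and Wu~\cite{PW}. Choosing an erasure rate by pigeonhole is the device behind the pinning lemma~\cite{Mo}. We prove the versions that we need.

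Section~\ref{s:def} contains the definitions and Section~\ref{s:res} the results. After some standard facts in Section~\ref{s:prelim}, we construct the policies in Section~\ref{s:lower} and prove the converse in Section~\ref{s:upper}.

\section{Notations and definitions}
\label{s:def}

We write $|\cdot|$ for the maximum norm, $e_v$ for the coordinate vectors of $\Z^n$, and $\#$ for cardinality. Put $\lambda=(\lambda_1,\dots,\lambda_K)$ and $\lambda_*=\min_i\lambda_i$.

Let $\omega_m$ be the index of the neighborhood at which item $m$ arrives. The variables $\omega_1,\omega_2,\dots$ are independent with law $\lambda$. Let
\[
A_i(m)=\{t\le m:\omega_t=i\},\qquad N_i(m)=\#A_i(m),
\]
and $N(m)=(N_1(m),\dots,N_K(m))$. Denote by $Y_{iv}(m)$ the number of items in $A_i(m)$ that are stored at $v$. The vector $Y_i(m)=(Y_{iv}(m))_{v\le n}$ vanishes outside $S_i$, its coordinates add up to $N_i(m)$, and $X(m)=\sum_iY_i(m)$.

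\begin{df}
A policy is \emph{blind} if there is a random seed $U$, independent of $(\omega_m)$, such that on the event $\omega_m=i$ the node chosen for item $m$ is a measurable function of $U$, $i$ and $A_i(m)$.
\end{df}

The dispatchers may thus know the parameters, agree on a plan in advance and share randomness. The arrival times of the total Poisson stream are independent of $(\omega_m)$ and can be included in $U$, so clocks are allowed too. The equilibrium routing policies of~\cite{MSV} are blind.

Under a blind policy the shape need not be a Markov chain, so we define recurrence through its paths.

\begin{df}
The shape is \emph{recurrent} if almost surely $\tilde X(m)=0$ for infinitely many $m$. It is \emph{transient} if almost surely $|\tilde X(m)|\to\infty$.
\end{df}

Our construction uses the same condition on the rates as the stability theorem of~\cite{MSV}. We do not need connectedness.

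\begin{cond}
\label{cond}
There are numbers $\alpha_{iv}>0$, for $i\le K$ and $v\in S_i$, with
\[
\sum_{v\in S_i}\alpha_{iv}=\lambda_i\quad\text{for all }i,
\qquad
\sum_{i:\,v\in S_i}\alpha_{iv}=\frac1n\quad\text{for all }v.
\]
\end{cond}

\begin{df}
A \emph{transversal} is a set of nodes that meets every $S_i$, and $\tau$ is the least size of a transversal. The \emph{fractional transversal number} is
\begin{equation}
\label{primal}
\tau^*=\min\Big\{\sum_{v=1}^nx_v:\ x\ge0,\ \sum_{v\in S_i}x_v\ge1\text{ for all }i\Big\}.
\end{equation}
\end{df}

We have $1\le\tau^*\le\tau\le n$. By linear programming duality,
\begin{equation}
\label{dual}
\tau^*=\max\Big\{\sum_{i=1}^Ky_i:\ y\ge0,\ \sum_{i:\,v\in S_i}y_i\le1\text{ for all }v\Big\}.
\end{equation}

\begin{ex}
\label{example}
Let the neighborhoods be all sets of $\kappa$ nodes, $1\le\kappa<n$, with equal rates. Condition~\ref{cond} holds by symmetry. Constant weights in \eqref{primal} and \eqref{dual} give $\tau^*=n/\kappa$, whereas $\tau=n-\kappa+1$.
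\end{ex}

\section{Recurrence/transience classification}
\label{s:res}

\begin{theo}
\label{t:lower}
Assume Condition~\ref{cond}, and let $\theta>\tau^*-1$ or $\theta=\tau-1$. Then there is a blind policy with the following properties.
\begin{itemize}
\item[(i)] For some $c>0$ and all sufficiently large multiples $m$ of $n$,
\[
\P\big(\tilde X(m)=0\big)\ge c\,m^{-\theta/2}.
\]
\item[(ii)] If $\theta\le2$, the shape is recurrent.
\end{itemize}
\end{theo}

The converse does not require Condition~\ref{cond}.

\begin{theo}
\label{t:upper}
There is a constant $C$, depending only on the neighborhoods and the rates, such that for every blind policy, every $m\ge2$ and every $x$,
\[
\P\big(\tilde X(m)=x\big)\le m^{-(\tau^*-1)/2}\,e^{C\sqrt{\log m}}.
\]
\end{theo}

The proof of Theorem~\ref{t:upper} uses only that, given the seed, $Y_i(m)$ is a function of $A_i(m)$. So the bound remains true if the dispatchers know $m$ in advance and may rearrange their own items at time $m$. By Theorem~\ref{t:lower}, under Condition~\ref{cond} these extra powers do not change the exponent.

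\begin{cor}
\label{cor}
Assume Condition~\ref{cond}.
\begin{itemize}
\item[(a)] Some blind policy has $\P(\tilde X(m)=0)=m^{-(\tau^*-1)/2+o(1)}$ along the multiples of $n$, and no blind policy has a slower power of decay.
\item[(b)] If $\tau^*<3$, or if $\tau^*=\tau=3$, some blind policy makes the shape recurrent.
\item[(c)] If $\tau^*>3$, every blind policy makes the shape transient.
\item[(d)] A blind policy with $\liminf_{k\to\infty}\P(\tilde X(kn)=0)>0$ exists if and only if some node belongs to all the neighborhoods.
\end{itemize}
\end{cor}

Part (d) is the analogue of positive recurrence. When the neighborhoods are the $n$ single nodes there is nothing to decide, $\tau^*=\tau=n$, and (b) and (c) reduce to the random walk dichotomy. In Example~\ref{example}, blind recurrence is possible for $n<3\kappa$ and impossible for $n>3\kappa$. For all pairs, it is possible when $n\le5$ and impossible when $n\ge7$. Taking $n=3\kappa-1$ gives recurrent systems with arbitrarily large $\tau$.

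We do not decide recurrence when $\tau^*=3<\tau$, for instance for all pairs of six nodes. The best probability of the flat shape is then $m^{-1+o(1)}$, so the exponent alone cannot settle the question. We also leave open the exponent for dispatchers who have clocks but do not see serial numbers. Theorem~\ref{t:upper} applies to them, but our construction does not.

\section{Proofs}

We first collect the known facts that we use. For Theorem~\ref{t:lower}, we find an arithmetic rule for splitting a surplus among nodes, and then show that a dispatcher can follow this rule without moving stored items. For Theorem~\ref{t:upper}, we combine an entropy inequality with a conditioning that makes all dispatchers but one independent.

\subsection{Preliminaries}
\label{s:prelim}

The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on time.

The vector $N(t)$ is multinomial. For all $t\ge1$ and $x\in\Z^K$,
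\begin{equation}
\label{llt-up}
\P(N(t)=x)\le C\,t^{-(K-1)/2}\exp\big(-c|x-t\lambda|^2/t\big).
\end{equation}
For large $t$ and all $x\in\Z^K$ with $\sum_ix_i=t$ and $|x-t\lambda|\le2\sqrt t$,
\begin{equation}
\label{llt-low}
\P(N(t)=x)\ge c\,t^{-(K-1)/2}.
\end{equation}
The local limit theorem gives \eqref{llt-low}, and also \eqref{llt-up} without its exponential factor. To get that factor, split the $t$ items into two halves. One half must deviate from its mean by at least $|x-t\lambda|/2$, which is controlled by Hoeffding's inequality, and the other must then take a prescribed value.

Hoeffding's inequality for sampling without replacement~\cite{Ho} gives, for $1\le u\le t$ and $\eps>0$,
\begin{equation}
\label{hoeff}
\P\Big(\Big|N_i(t)-N_i(t-u)-\frac utN_i(t)\Big|\ge\eps u\ \Big|\ N(t)\Big)\le2e^{-2\eps^2u}.
\end{equation}

\begin{theo}[Kochen and Stone~\cite{KS}]
\label{t:KS}
Let $G_1,G_2,\dots$ be events with $\sum_k\P(G_k)=\infty$. Suppose that
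$\sum_{k,k'\le T}\P(G_k\cap G_{k'})\le C\big(\sum_{k\le T}\P(G_k)\big)^2$
for all large $T$. Then infinitely many $G_k$ occur with probability at least $1/C$.
\end{theo}

We write $H$ for Shannon entropy and $D(\cdot\,\|\,\cdot)$ for relative entropy, with natural logarithms. We use their chain rules and the facts that conditioning does not increase $H$, that $D\ge0$, and that $D$ does not increase when the same Markov kernel is applied to both arguments.

\subsection{Proof of Theorem~\ref{t:lower}}
\label{s:lower}

In the next definition, $\Phi_i(u)$ says how dispatcher $i$ would like to distribute a surplus of $u$ items, and $\cZ$ is a set of surplus vectors for which these distributions cancel.

\begin{df}
A \emph{scheme of codimension} $\theta\ge0$ consists of maps $\Phi_1,\dots,\Phi_K:\Z\to\Z^n$ and a set $\cZ\subset\Z^K$ such that, for some positive constants $\Lambda,c,C$:
\begin{itemize}
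\item[(S1)] $\Phi_i(u)$ vanishes outside $S_i$, its coordinates add up to $u$, and $\Phi_i(0)=0$;
\item[(S2)] $\sum_i\Phi_i(z_i)=0$ for all $z\in\cZ$;
\item[(S3)] $|\Phi_i(u)-\Phi_i(z_i)|\le\Lambda|u-z_i|$ for all $i$, $z\in\cZ$ and $u\in\Z$;
\item[(S4)] for every $r\ge1$, the cube $\{|z|\le r\}$ contains at least $c\,r^{K-1-\theta}$ points of $\cZ$, and every cube of side $r$ contains at most $C\,r^{K-1-\theta}$ of them.
\end{itemize}
\end{df}

By (S1) and (S2), every $z\in\cZ$ satisfies $\sum_iz_i=0$.

\begin{lm}
\label{lm:linear}
There is a scheme of codimension $\tau-1$.
\end{lm}

\begin{proof}[Proof of Lemma~\ref{lm:linear}]
Take a transversal of size $\tau$, and choose in it a node $v(i)\in S_i$ for each $i$. By minimality all its nodes are chosen. Let $\Phi_i(u)=ue_{v(i)}$, and let $\cZ$ be the set of all $z\in\Z^K$ with $\sum_i\Phi_i(z_i)=0$. Properties (S1)--(S3) are clear, and (S4) holds because $\cZ$ is a lattice of rank $K-\tau$.
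\end{proof}

\begin{rmk}
Linear maps cannot do better. If $\Phi_i(u)=uw_i$, the positions of the first non-zero coordinates of $w_1,\dots,w_K$ form a transversal. Hence these vectors have rank at least $\tau$, and $\cZ$ lies in a subspace of dimension at most $K-\tau$.
\end{rmk}

To approach $\tau^*-1$ we split the surplus digit by digit in a large base $B$. The next lemma treats a single digit.

\begin{lm}
\label{lm:digit}
For every $\eps>0$ there are an odd integer $B\ge7$, maps $\varphi_i:\Z\to\Z^n$ satisfying (S1), and a set $\cD\subset\Z^K$ containing $0$, such that $\#\cD\ge B^{K-\tau^*-\eps}$ and
\[
|d|\le B/4,\qquad\sum_i\varphi_i(d_i)=0\qquad\text{for all }d\in\cD.
\]
\end{lm}

\begin{proof}[Proof of Lemma~\ref{lm:digit}]
The program \eqref{primal} has a rational optimal solution $x_v=r_v/r$, with integers $r\ge1$ and $r_v\ge0$. Take $T=r\tau^*$ tokens, numbered $1,\dots,T$, and place $r_v$ of them at node $v$. Let $v(t)$ be the node of token $t$. Each $S_i$ holds at least $r$ tokens; fix a set $E_i$ of exactly $r$ of them. For an integer $h\ge1$ put
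\[
w=3KrT^rh,\qquad g_t=\sum_{j=0}^{r-1}(tw)^j\quad(t=1,\dots,T).
\]

We claim that, for fixed $i$, the sums
\begin{equation}
\label{repr}
\sum_{t\in E_i}\gamma_tg_t=\sum_{j=0}^{r-1}w^j\sum_{t\in E_i}\gamma_tt^j,
\qquad\gamma_t\in\Z,\ |\gamma_t|\le Kh,
\end{equation}
are distinct. Suppose that two coefficient vectors give the same sum, and let $\gamma$ be their difference. Each inner sum $\sum_t\gamma_tt^j$ has absolute value at most $2KhrT^{r-1}<w$. The first non-zero inner sum would have to be divisible by $w$, so all of them vanish. The Vandermonde matrix $(t^j)_{t\in E_i,\,0\le j<r}$ is invertible, and therefore $\gamma=0$.

If $u$ has the form \eqref{repr}, define
\[
\varphi_i(u)=\sum_{t\in E_i}\gamma_tg_t\,e_{v(t)}.
\]
For other $u$ put $\varphi_i(u)=ue_v$ with $v=\min S_i$. These maps satisfy (S1). Since $g_t\le r(Tw)^{r-1}$, the sums \eqref{repr} have absolute value at most $C_0h^r$, where $C_0\ge2$ is an integer that does not depend on $h$. Put $B=4C_0h^r+1$.

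Consider the integer arrays $(\gamma_{it})_{i\le K,\,t\in E_i}$ such that
\[
|\gamma_{it}|\le Kh,\qquad\sum_{i:\,t\in E_i}\gamma_{it}=0\quad\text{for every }t.
\]
Let $\cD$ be the set of vectors $d$ with $d_i=\sum_{t\in E_i}\gamma_{it}g_t$ for such an array. Then $0\in\cD$. For $d\in\cD$ we have $|d|\le B/4$, and $\sum_i\varphi_i(d_i)=0$ because the terms of each token cancel.

An array has $Kr$ entries. For each token that is used, all its entries but one can be chosen freely in $[-h,h]$, and the remaining one is then determined and lies in $[-Kh,Kh]$. By the claim, distinct arrays give distinct vectors $d$. Hence
\[
\#\cD\ge h^{Kr-T}=(h^r)^{K-\tau^*},
\]
which is at least $B^{K-\tau^*-\eps}$ for large $h$.
\end{proof}

\begin{lm}
\label{lm:scheme}
For every $\eps>0$ there is a scheme of codimension at most $\tau^*-1+\eps$.
\end{lm}

\begin{proof}[Proof of Lemma~\ref{lm:scheme}]
Take $B$, $\varphi_i$ and $\cD$ from Lemma~\ref{lm:digit}, and define $\theta$ by $\#\cD=B^{K-1-\theta}$. Then $\theta\le\tau^*-1+\eps$. Also $\theta\ge0$, because every $d\in\cD$ has $|d|\le B/4$ and coordinate sum zero.

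Every integer has a unique finite expansion $u=\sum_{j\ge0}u_jB^j$ with integer digits $|u_j|<B/2$. Put
\[
\Phi_i(u)=\sum_jB^j\varphi_i(u_j),\qquad
\cZ=\Big\{\text{finite sums }\sum_jB^jd^{(j)}\text{ with all }d^{(j)}\in\cD\Big\}.
\]
Properties (S1) and (S2) hold digit by digit.

Let $z\in\cZ$ and $u\ne z_i$, and let $j$ be the highest position at which the digits of $u$ and $z_i$ differ. The digits of $z_i$ have absolute value at most $B/4$, so
\begin{equation}
\label{sep}
|u-z_i|\ge B^j-\frac{3B}4\cdot\frac{B^j-1}{B-1}\ge\frac{B^j}8.
\end{equation}
On the other hand, $|\Phi_i(u)-\Phi_i(z_i)|\le4B^j\max_{|a|<B/2}|\varphi_i(a)|$. This proves (S3).

Let $r\ge1$ and $J=\lfloor\log_Br\rfloor$. The $(\#\cD)^J$ points of $\cZ$ that use only positions $j<J$ have norm at most $B^J\le r$. This gives the lower bound in (S4). By \eqref{sep}, two points of $\cZ$ in a cube of side $r$ have the same digits at all positions $j$ with $B^j>8r$. So the cube contains at most $(\#\cD)^{1+\log_B(8r)}=\#\cD\cdot(8r)^{K-1-\theta}$ points of $\cZ$.
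\end{proof}

We now fix a scheme of codimension $\theta$ and define a policy. Let
\[
\alpha=\min_{i,\,v\in S_i}\alpha_{iv},\qquad\delta=\frac{\alpha}{2(\Lambda+2)},
\]
and fix a multiple $\ell$ of $n$ so large that
\begin{equation}
\label{ell}
\alpha\ell\ge4,\qquad\delta\ell\ge8n,\qquad2K\sum_{u\ge1}e^{-\delta^2\ell u/2}\le\frac12.
\end{equation}
In the rest of this subsection, constants may depend on the scheme and on $\ell$. \emph{Round} $k$ consists of the items $(k-1)\ell+1,\dots,k\ell$.

For fixed $v$ and $k\ge0$, the numbers $\alpha_{iv}k\ell$ add up to the integer $k\ell/n$. Rounding each of them up or down, we choose integers $a_{iv}(k)$ with
\begin{equation}
\label{round}
|a_{iv}(k)-\alpha_{iv}k\ell|<1,\qquad\sum_{i:\,v\in S_i}a_{iv}(k)=\frac{k\ell}n.
\end{equation}
Put $a_{iv}(k)=0$ for $v\notin S_i$, and write $a_i(k)\in\Z^n$ for the resulting vector. The \emph{surplus} of dispatcher $i$ after $k$ rounds is
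\[
Z_i(k)=N_i(k\ell)-\sum_va_{iv}(k).
\]
The vector $Z(k)=(Z_1(k),\dots,Z_K(k))$ depends only on the arrivals, and
\begin{equation}
\label{Z}
Z(0)=0,\qquad\big|Z(k)-\big(N(k\ell)-k\ell\lambda\big)\big|\le n.
\end{equation}

For round $k\ge1$, dispatcher $i$ computes the vector of \emph{quotas}
\[
q_i(k)=a_i(k)+\Phi_i\big(Z_i(k-1)\big).
\]
It sends each of its items in that round to a node chosen uniformly among those $v\in S_i$ for which currently $Y_{iv}<q_{iv}(k)$. If there is no such node, it uses the node $\min S_i$. This policy is blind.

The quotas can jump in either direction, so they are not always met. We show that they are met when it matters. For $k\ge1$ define the events
\begin{align*}
G_k&=\big\{Z(k)\in\cZ,\ \ |Z(s)-Z(k)|\le\delta\ell(k-s)\text{ for }0\le s<k\big\},\\
J_k&=\big\{Z(k+1)=Z(k)\big\}.
\end{align*}

\begin{lm}
\label{lm:quota}
On $G_k\cap J_k$ we have $Y_i((k+1)\ell)=q_i(k+1)$ for all $i$, and $\tilde X((k+1)\ell)=0$.
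\end{lm}

\begin{proof}[Proof of Lemma~\ref{lm:quota}]
By (S1), for every $s\ge1$,
\begin{equation}
\label{sumq}
N_i(s\ell)-\sum_vq_{iv}(s)=Z_i(s)-Z_i(s-1).
\end{equation}
Suppose that dispatcher $i$ sends an item to $v$ during round $s$. Immediately afterwards,
\begin{equation}
\label{over}
Y_{iv}\le q_{iv}(s)+|Z(s)-Z(s-1)|.
\end{equation}
This is clear if $v$ was below its quota. Otherwise no node of $S_i$ is below its quota. The excess at $v$ is then at most the total excess over $S_i$, which is at most the left side of \eqref{sumq}.

Assume now $G_k\cap J_k$. Let $1\le s\le k$ and $u=k+1-s$. Both $Z(s)$ and $Z(s-1)$ are within $\delta\ell u$ of $Z(k)\in\cZ$. For $v\in S_i$, \eqref{round}, (S3) and \eqref{ell} give
\[
q_{iv}(k+1)-q_{iv}(s)\ge\alpha\ell u-2-\Lambda\delta\ell u\ge2\delta\ell u\ge|Z(s)-Z(s-1)|.
\]
So the right side of \eqref{over} is at most $q_{iv}(k+1)$ for $s\le k$. By $J_k$, the same is true for $s=k+1$. Moreover, $q_{iv}(k+1)\ge q_{iv}(1)=a_{iv}(1)\ge0$, which covers a node that has received nothing from $i$. Therefore
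\[
Y_{iv}((k+1)\ell)\le q_{iv}(k+1)\qquad\text{for all }v\in S_i.
\]
By \eqref{sumq} and $J_k$, the two sides have the same sum over $v$, so they are equal. Summing over $i$ and using \eqref{round} and (S2), we get
\[
X((k+1)\ell)=\sum_ia_i(k+1)+\sum_i\Phi_i(Z_i(k))=\frac{(k+1)\ell}n\,\1.\qedhere
\]
\end{proof}

\begin{lm}
\label{lm:prob}
For all large $k$ we have $\P(G_k)\ge c\,k^{-\theta/2}$. For all $k,u\ge1$ we have $\P(G_k\cap G_{k+u})\le C\,u^{-\theta/2}\,\P(G_k)$.
\end{lm}

\begin{proof}[Proof of Lemma~\ref{lm:prob}]
Let $z\in\cZ$ with $|z|\le\sqrt k$. The event $Z(k)=z$ has the form $N(k\ell)=x$, where $\sum_ix_i=k\ell$ and $|x-k\ell\lambda|\le\sqrt k+n$. By \eqref{llt-low}, its probability is at least $c\,k^{-(K-1)/2}$ for large $k$. On this event, for $1\le u\le k$, \eqref{Z} shows that $Z_i(k)-Z_i(k-u)$ differs from
\[
N_i(k\ell)-N_i((k-u)\ell)-\frac ukN_i(k\ell)
\]
by at most $2n+u(\sqrt k+n)/k\le4nu\le\delta\ell u/2$. Apply \eqref{hoeff} with $\eps=\delta/2$, sum over $i$ and $u$, and use \eqref{ell}. This gives $\P(G_k\mid Z(k)=z)\ge1/2$. By (S4) there are at least $c\,k^{(K-1-\theta)/2}$ choices of $z$, and the first assertion follows.

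The increment $Z(k+u)-Z(k)$ is independent of the first $k$ rounds. By \eqref{llt-up} and \eqref{Z}, it takes any value $w$ with probability at most $C\,u^{-(K-1)/2}e^{-c|w|^2/u}$. Divide $\R^K$ into a grid of cubes of side $\sqrt u$ with a corner at $Z(k)$. Each cube contains at most $C\,u^{(K-1-\theta)/2}$ points of $\cZ$. Summing the Gaussian factors over the cubes, we obtain
\[
\P\big(Z(k+u)\in\cZ\mid\omega_1,\dots,\omega_{k\ell}\big)\le C\,u^{-\theta/2}.
\]
Since $G_k$ is determined by the first $k$ rounds, this proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Lemmas~\ref{lm:linear} and~\ref{lm:scheme} provide a scheme of codimension at most $\theta$. Decreasing $\theta$ only strengthens the assertions, so we may assume that the codimension equals $\theta$. We use the policy defined above.

Put $b_{iv}(k)=a_{iv}(k+1)-a_{iv}(k)$. By \eqref{ell} and \eqref{round}, these integers are non-negative and $\sum_ib_{iv}(k)=\ell/n$ for each $v$. The event $J_k$ says that round $k+1$ brings exactly $\sum_vb_{iv}(k)$ items to each $S_i$. So $J_k$ is independent of the first $k$ rounds, and
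\begin{equation}
\label{J}
\P(J_k)\ge\lambda_*^\ell.
\end{equation}

(i) On $G_k\cap J_k$, Lemma~\ref{lm:quota} shows that dispatcher $i$ begins round $k+2$ exactly $b_{iv}(k+1)$ items short of its quota at $v$. Altogether there are $\ell/n$ such vacancies at each node. List the $\ell$ vacancies $(i,v)$ so that their nodes run through $1,\dots,n$ cyclically. With conditional probability at least $(\lambda_*/n)^\ell$, round $k+2$ fills them in this order. The shape is then zero at every multiple $m$ of $n$ in that round. For these $m$ and large $k$,
\[
\P(\tilde X(m)=0)\ge(\lambda_*/n)^\ell\lambda_*^\ell\,\P(G_k)\ge c\,m^{-\theta/2}.
\]

(ii) Let $\theta\le2$. By Lemma~\ref{lm:prob}, $\sum_k\P(G_k)=\infty$, and for large $T$
\[
\sum_{k,k'\le T}\P(G_k\cap G_{k'})\le\sum_{k\le T}\P(G_k)\Big(1+C\sum_{u\le T}u^{-\theta/2}\Big)\le C\Big(\sum_{k\le T}\P(G_k)\Big)^2.
\]
By Theorem~\ref{t:KS} and the law of large numbers, the event
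\[
G=\{G_k\text{ occurs infinitely often}\}\cap\{Z(k)/k\to0\}
\]
has positive probability.

The event $G$ is invariant under finite permutations of $(\omega_m)$. Indeed, permuting the first $s_0\ell$ terms does not change $Z(s)$ for $s\ge s_0$. If $Z(k)/k\to0$, the inequalities in $G_k$ with $s<s_0$ hold for all large $k$, both before and after the permutation. The Hewitt--Savage zero--one law now gives $\P(G)=1$.

By \eqref{J}, $\sum_k\P(G_k\cap J_k\mid\omega_1,\dots,\omega_{k\ell})=\infty$ almost surely. L\'evy's extension of the Borel--Cantelli lemma shows that almost surely infinitely many of the events $G_k\cap J_k$ occur. By Lemma~\ref{lm:quota}, the shape is recurrent.
\end{proof}

\subsection{Proofs of Theorem~\ref{t:upper} and Corollary~\ref{cor}}
\label{s:upper}

Fix an optimal solution $y$ of \eqref{dual}. Then $0\le y_i\le1$ and $\sum_iy_i=\tau^*$. In this subsection, constants depend only on the neighborhoods and the rates. The first lemma measures how dependent the dispatchers must be if their contributions have a prescribed sum.

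\begin{lm}
\label{lm:entropy}
Let $F_1,\dots,F_K$ be random vectors in $\Z^n$ taking finitely many values. Suppose that $F_i$ vanishes outside $S_i$ and that $\sum_iF_i$ is constant. Then
\[
H(F_1,\dots,F_K)\le\sum_i(1-y_i)H(F_i).
\]
\end{lm}

\begin{proof}[Proof of Lemma~\ref{lm:entropy}]
Let $\Gamma_v=(F_{iv})_{i:\,v\in S_i}$ and $\eta_{iv}=H(F_{iv}\mid\Gamma_1,\dots,\Gamma_{v-1})$. Any one entry of $\Gamma_v$ is determined by the others. Hence
\[
H(\Gamma_v\mid\Gamma_1,\dots,\Gamma_{v-1})
\le\sum_{i:\,v\in S_i}\eta_{iv}-\max_{i:\,v\in S_i}\eta_{iv}
\le\sum_{i:\,v\in S_i}(1-y_i)\eta_{iv},
\]
where the last step uses the constraint in \eqref{dual}. Sum over $v$ and note that
\[
\sum_{v\in S_i}\eta_{iv}\le\sum_{v\in S_i}H(F_{iv}\mid F_{i1},\dots,F_{i,v-1})=H(F_i).\qedhere
\]
\end{proof}

To deal with the dependence between the sets $A_i(m)$, we observe the arrivals through two channels, that is, Markov kernels on $\{1,\dots,K\}$. Let $0<\rho\le1$ and $j\le K$, and put $\mu_i=\lambda_i/(1-\lambda_j)$ for $i\ne j$.
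\begin{itemize}
\item The channel $\mathsf T_\rho$ shows its input with probability $1-\rho$. Otherwise it shows the symbol $*$.
\item The channel $\mathsf T_{\rho,j}$ does the same, but attaches a label to the symbol $*$. An input $i\ne j$ gets the label $i$. The input $j$ gets a random label with law $\mu$.
\end{itemize}
A star with label $i$ thus means that the item came to $S_i$ or to $S_j$. We write $\nu\mathsf T$ for the law of the output when the input has law $\nu$. On sequences, a channel acts independently on each term. The next lemma says that attaching labels gives no more information than uncovering a fixed proportion of the stars.

\begin{lm}
\label{lm:channel}
Let $\beta=\lambda_*^2/2$. For every $m$ and every law $\nu$ on $\{1,\dots,K\}^m$,
\[
D\big(\nu\mathsf T_{\rho,j}\,\big\|\,\lambda^{\otimes m}\mathsf T_{\rho,j}\big)
\le D\big(\nu\mathsf T_{\beta\rho}\,\big\|\,\lambda^{\otimes m}\mathsf T_{\beta\rho}\big).
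\]
\end{lm}

\begin{proof}[Proof of Lemma~\ref{lm:channel}]
First let $m=1$. Put $g_i=\nu_i/\lambda_i\in[0,1/\lambda_*]$ and $\psi(u)=u\log u$, so that $D(\nu\|\lambda)=\sum_i\lambda_i\psi(g_i)$. If the input has law $\lambda$, the label has law $\mu$. If the input has law $\nu$, the label has density $\lambda_jg_j+(1-\lambda_j)g_i$ with respect to $\mu$. The relative entropy of these two laws of the label is
\[
D'=\sum_{i\ne j}\mu_i\,\psi\big(\lambda_jg_j+(1-\lambda_j)g_i\big).
\]
Since $\psi''\ge\lambda_*$ on $(0,1/\lambda_*]$,
\begin{align*}
D(\nu\|\lambda)-D'&\ge\frac{\lambda_*}2\lambda_j(1-\lambda_j)\sum_{i\ne j}\mu_i(g_i-g_j)^2
\ge\beta\sum_i\lambda_i(g_i-g_j)^2\\
&\ge\beta\sum_i\lambda_i(g_i-1)^2\ge\beta D(\nu\|\lambda).
\end{align*}
The last two steps use $\sum_i\lambda_ig_i=1$ and $\log u\le u-1$. The left side of the asserted inequality equals $(1-\rho)D(\nu\|\lambda)+\rho D'$. This is at most $(1-\beta\rho)D(\nu\|\lambda)$, which is the right side.

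For general $m$, replace $\mathsf T_{\rho,j}$ by $\mathsf T_{\beta\rho}$ one coordinate at a time. Suppose that coordinate $t$ uses a channel $\mathsf T$. The reference law of the outputs is a product. So, by the chain rule, the relative entropy of all the outputs equals that of the outputs other than $t$, plus the expectation of $D(\nu'\mathsf T\|\lambda\mathsf T)$. Here $\nu'$ is the conditional law of input $t$ given the other outputs, when the inputs have law $\nu$. Neither the first term nor $\nu'$ depends on $\mathsf T$. By the case $m=1$, no replacement decreases the relative entropy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
By conditioning on the seed we may assume that the policy is deterministic. Fix $m\ge2$ and $x$. Write $\omega=(\omega_1,\dots,\omega_m)$, $F_i=Y_i(m)$ and $F=(F_1,\dots,F_K)$. Then $F_i$ is a function of $A_i(m)$. Let $p=\P(\tilde X(m)=x)$. Since $\tau^*\le n$, we may assume that $p\ge m^{-n}$.

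Let $\Q=\P(\,\cdot\mid\tilde X(m)=x)$, on a space that also carries the independent randomness used by the channels. The conditioning event is determined by $F$, and hence by $\omega$. So the channels act in the same way under $\P$ and $\Q$, and $\sum_iF_i$ is constant under $\Q$. All entropies below are taken under $\Q$. For discrete variables $V$ and $W$, we write $\P(V\mid W)$ for the conditional mass function evaluated at the actual values of $V$ and $W$; the symbols $\P(V)$, $\Q(V)$ and $\Q(V\mid W)$ are understood in the same way.

\medskip\noindent
\emph{Step 1: choice of the erasure rate.} If $W$ is the output of a channel applied to $\omega$, put
\[
I(W)=\E_\Q\log\frac{\Q(W\mid F)}{\P(W)}.
\]
This is an average, over the values $f$ of $F$, of relative entropies as in Lemma~\ref{lm:channel}, with $\nu=\P(\omega\in\cdot\mid F=f)$. Since $F$ takes at most $(m+1)^{Kn}$ values,
\[
0\le I(W)\le I(\omega)=-\E_\Q\log\P(F)=H(F)+\log\frac1p\le C\log m.
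\]
Let $R_\rho$ be the output of $\mathsf T_\rho$, and let $L=\lceil\sqrt{\log m}\,\rceil$. The $L$ differences $I(R_{\beta^{k+1}})-I(R_{\beta^k})$, $0\le k<L$, add up to at most $C\log m$. So there is $\rho\in[\beta^L,1]$ with
\begin{equation}
\label{pigeon}
I(R_{\beta\rho})-I(R_\rho)\le\Delta,\qquad\text{where }\Delta=C\sqrt{\log m}.
\end{equation}
Fix this $\rho$, write $R=R_\rho$, and define
\[
h_i=-\E_\Q\log\P(F_i\mid R).
\]

\medskip\noindent
\emph{Step 2: every $h_i$ is large.} Let $s$ be the number of stars in $R$. It is binomial with parameters $(m,\rho)$ under both $\P$ and $\Q$. Under $\P$, given $R$, the count $N_i(m)$ is a constant plus a binomial variable with parameters $(s,\lambda_i)$, and $0<\lambda_i<1$. As $F_i$ determines $N_i(m)$, we have $\P(F_i\mid R)\le C(s+1)^{-1/2}$. Jensen's inequality and the bound $\E[1/(s+1)]\le1/(\rho m)$ now give
\begin{equation}
\label{hbig}
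h_i\ge\tfrac12\log(\rho m)-C\ge\tfrac12\log m-C\sqrt{\log m}.
\end{equation}

\medskip\noindent
\emph{Step 3: the labels cost little.} Choose $j$ with $h_j=\min_ih_i$. Let $V$ be the output of $\mathsf T_{\rho,j}$, and realize $R$ by deleting the labels from $V$. Since $R$ is a function of $V$, Lemma~\ref{lm:channel} and \eqref{pigeon} give
\[
\E_\Q\log\frac{\Q(V\mid R,F)}{\P(V\mid R)}=I(V)-I(R)\le\Delta.
\]
Put $h_i'=-\E_\Q\log\P(F_i\mid V)$. By Bayes' formula,
\begin{equation}
\label{labels}
h_i-h_i'=\E_\Q\log\frac{\P(V\mid R,F_i)}{\P(V\mid R)}
\le\E_\Q\log\frac{\Q(V\mid R,F)}{\P(V\mid R)}\le\Delta.
\end{equation}
The first inequality holds because the difference between its two sides is an average of relative entropies.

\medskip\noindent
\emph{Step 4: independence of all dispatchers but one.} Under $\P$, given $V$, the variables $\omega_1,\dots,\omega_m$ are independent. For $i\ne j$, the set $A_i(m)$ is determined by $V$ and by the values of $\omega_t$ at the stars with label $i$. These sets of positions are disjoint for different $i$. Hence $F'=(F_i)_{i\ne j}$ satisfies
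\[
\P(F'\mid V)=\prod_{i\ne j}\P(F_i\mid V).
\]
Using $\Q\le\P/p$, and then dropping the non-negative term $\E_\Q\log(\Q(V)/\P(V))$, we get
\begin{equation}
\label{cost}
\log\frac1p\ge\E_\Q\log\frac{\Q(F',V)}{\P(F',V)}
\ge\E_\Q\log\frac{\Q(F'\mid V)}{\P(F'\mid V)}
=\sum_{i\ne j}h_i'-H(F'\mid V).
\end{equation}
Apply Lemma~\ref{lm:entropy} under $\Q$, conditionally on $R$. This gives
\begin{equation}
\label{ent}
H(F'\mid V)\le H(F\mid R)\le\sum_i(1-y_i)H(F_i\mid R)\le\sum_i(1-y_i)h_i,
\end{equation}
where the last step holds because $h_i-H(F_i\mid R)$ is an average of relative entropies. Combining \eqref{labels}, \eqref{cost} and \eqref{ent} with the choice of $j$, we obtain
\[
\log\frac1p\ge\sum_iy_ih_i-h_j-K\Delta\ge(\tau^*-1)h_j-K\Delta.
\]
By \eqref{hbig}, the right side is at least $\frac12(\tau^*-1)\log m-C\sqrt{\log m}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Let the seed choose $k\ge1$ with probability $2^{-k}$, and then run the policy of Theorem~\ref{t:lower} with $\theta=\tau^*-1+1/k$. The resulting blind policy satisfies the bound of Theorem~\ref{t:lower}(i) for every $\theta>\tau^*-1$. Theorem~\ref{t:upper} gives the matching upper bound for all blind policies.

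(b) In both cases Theorem~\ref{t:lower} applies with $\theta=2$.

(c) By Theorem~\ref{t:upper}, $\sum_m\P(\tilde X(m)=x)<\infty$ for every $x$. So almost surely every point of $(n^{-1}\Z)^n$ is visited finitely often. A bounded set contains only finitely many of these points.

(d) If some node belongs to all the neighborhoods, then $\tau=1$, and Theorem~\ref{t:lower}(i) applies with $\theta=0$. Conversely, a positive lower limit forces $\tau^*=1$, by Theorem~\ref{t:upper}. An optimal $x$ in \eqref{primal} then has total mass $1$ and puts mass at least $1$ on each $S_i$. Every node in its support therefore lies in all the neighborhoods.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGH} E.~Altman, B.~Gaujal, A.~Hordijk. Balanced sequences and optimal routing. \emph{J. ACM} 47 (2000), 752--775.

\bibitem{BF} N.~Bansal, O.~Feldheim. The power of two choices in graphical allocation. arXiv:2106.06051.

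\bibitem{BKS} P.~Beame, P.~Koutris, D.~Suciu. Communication steps for parallel query processing. \emph{J. ACM} 64 (2017).

\bibitem{BBL} M.~van der Boor, S.~Borst, J.~van Leeuwaarden. Load balancing in large-scale systems with multiple dispatchers. arXiv:1706.01059.

\bibitem{CDKSY} M.~Christ, J.~Demmel, N.~Knight, T.~Scanlon, K.~Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part~1. arXiv:1308.0068.

\bibitem{FK} E.~Friedgut, J.~Kahn. On the number of copies of one hypergraph in another. \emph{Israel J. Math.} 105 (1998), 251--256.

\bibitem{Ha} B.~Hajek. Extremal splittings of point processes. \emph{Math. Oper. Res.} 10 (1985), 543--556.

\bibitem{Ho} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{KS} S.~Kochen, C.~Stone. A note on the Borel--Cantelli lemma. \emph{Illinois J. Math.} 8 (1964), 248--251.

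\bibitem{LS} D.~Los, T.~Sauerwald. Balanced allocations with incomplete information: the power of two queries. \emph{Proc. ITCS} 2022.

\bibitem{MSV} M.V.~Menshikov, V.V.~Sisko, M.~Vachkovskaia. Introduction to shape stability for a storage model. \emph{Methodol. Comput. Appl. Probab.} 15 (2013), 125--146; arXiv:0709.0121.

\bibitem{Mo} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19 (2008), 385--403.

\bibitem{MGMK} A.S.~Motahari, S.~Oveis-Gharan, M.-A.~Maddah-Ali, A.K.~Khandani. Real interference alignment: exploiting the potential of single antenna systems. \emph{IEEE Trans. Inform. Theory} 60 (2014), 4799--4810.

\bibitem{Ok} O.~Okechukwu. Local decisions, diffusive influence, and lower bounds for graphical balanced allocation. arXiv:2609.38726.

\bibitem{PTW} Y.~Peres, K.~Talwar, U.~Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. \emph{Random Structures Algorithms} 47 (2015), 760--775.

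\bibitem{PW} Y.~Polyanskiy, Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}, Springer, 2017, 211--249.

\bibitem{Sa} A.~Samorodnitsky. On the entropy of a noisy function. arXiv:1508.01464.

\bibitem{WSV} Y.~Wu, S.~Shamai, S.~Verd\'u. Information dimension and the degrees of freedom of the interference channel. \emph{IEEE Trans. Inform. Theory} 61 (2015), 256--279.

\end{thebibliography}

\end{document}
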